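# Shift-Periodic Vector Quantization with Convex Cells and Error Uniform over a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest-neighbor quantizers have convex cells. The known quantizers with error exactly uniform over the $n$-ball use nonconvex cells, and with common randomness they exceed the entropy lower bound by at most one nat. We show that for shift-periodic quantizers with convex cells, the smallest excess is of order $n$ as $n\to\infty$, with or without common randomness. More generally, allow common randomness and prescribe an error density proportional to $\varphi(\|z\|^n)$, where $\varphi$ is fixed and nonincreasing. The smallest excess with convex cells is then at most one nat if $\varphi$ is completely monotone, and of order $n$ otherwise.

## I. Introduction

A nearest-neighbor quantizer has convex cells, but it offers little control over the distribution of its error. Such control is useful in differential privacy and machine learning. Ling and Li [1] introduced shift-periodic quantizers and showed that their error can be exactly uniform over the unit ball $B_n$. The normalized entropy of such a quantizer is at least $-\log\mu(B_n)$, and we call the excess the *redundancy*. The construction in [1] has redundancy $O(n)$. A later randomized construction [2] has redundancy at most one nat in every dimension. Both form their cells by removing sets from one another, so the cells are in general not convex.

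In this paper, we ask what is lost if the cells must be convex. We consider shift-periodic quantizers and random ensembles of them, and prove the following.

- For error uniform over $B_n$, the smallest redundancy with convex cells is $\Theta(n)$ as $n\to\infty$ (Theorem 10). The lower bound allows common randomness, and the upper bound is attained without it.
- Suppose that the cells are convex, the redundancy is $o(n)$, and the error satisfies $\|z\|\to1$ in probability. Then every limit law of $\|z\|^n$ is a scale mixture of exponential laws (Theorem 7).
- For an error density proportional to $\varphi(\|z\|^n)$, with $\varphi$ fixed and nonincreasing, the best ensemble with convex cells has redundancy at most one nat if $\varphi$ is completely monotone, and $\Theta(n)$ otherwise (Theorem 12).

For example, the density proportional to $\exp(-\|z\|^{\beta n})$ costs at most one nat when $0<\beta\le1$. For every fixed $\beta>1$, it costs a positive number of nats per dimension.

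The idea of the converse is as follows. A face where $k$ convex cells meet carries $k$ nearly optimal descriptions of its points. Such descriptions cannot together reduce the squared error by a factor greater than $k$, so the face cannot be small. These size bounds, for all $k$, force an exponential factor in the law of $\|z\|^n$.

### Other Related Works

The converse in [1, Sec. IV] uses sphere packing and gives a redundancy that is exponentially small in $n$. By [2], no converse for unrestricted ensembles can exceed one nat. Convexity of cells under a distortion criterion was studied by György and Linder [4]. For nearest-neighbor cells, the law of $\|z\|$ describes a partial covering by equal balls. Such coverings were bounded by Erdős, Few and Rogers [5], and for antipodal caps on a sphere by Hoehner and Kur [6]. We are not aware of earlier work on the cost of convexity under a prescribed error distribution.

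Our converse adapts Rogers' dissection of a cell by the nearest points of its faces [7], and Ozarow's use of added noise in the multiple description problem [8]. Our constructions use Zador's random codebook [9], rejection rounds as in [2], layering as in [3], and Poisson hyperplane processes with a distance exponent [10]. The acceptance rule is in the spirit of a Bernoulli factory [11].

### Notations

Logarithms are natural, and entropy is in nats. We write $\mu$ for Lebesgue measure, $B_n$ for the closed unit ball, and $\delta_{\mathrm{TV}}$ for total variation distance. The variables $E,E_1,E_2,\ldots$ are independent exponentials of mean one. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Unless stated otherwise, $o(1)$ denotes a deterministic sequence.

## II. Shift-Periodic Quantizers with Convex Cells

Following [1], a measurable map $Q:\mathbb R^n\to\mathbb R^n$ with countable range is *shift-periodic*, with full-rank generator matrix $G$, if $x-Q(x)$ is bounded and periodic under the lattice $G\mathbb Z^n$. Its *cells* are the sets $Q^{-1}(q)$. There may be infinitely many cells per period.

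**Definition 1.** An *ensemble* is a random shift-periodic quantizer, whose generator matrix may also be random. It has *convex cells* if, almost surely, every cell agrees with a convex set up to a null set.

A deterministic quantizer is a special case.

### A. Error Distribution

Given $Q$, let $X$ be uniform modulo the lattice. Write $Z=X-Q(X)$, and let $C$ be the cell containing $X$. The *error distribution* is the law of $Z$, averaged over the ensemble. With a subtractive dither, the error has this law for every input [1, Secs. II and V].

### B. Normalized Entropy

The normalized entropy is $\bar H(Q)=\mathbb E[-\log\mu(C)]$. We compare it with the size of the error.

**Definition 2.** The *redundancy* of an ensemble is
$$R(Q):=1+\mathbb E\log\frac{\mu(\|Z\|B_n)}{\mu(C)}.\tag{1}$$

If $Z\sim\mathrm{Unif}(B_n)$, then $\mathbb E\log\|Z\|^n=-1$, so $R(Q)=\bar H(Q)+\log\mu(B_n)$. More generally, suppose that the error density is a nonincreasing function of $\|z\|$ and that $\mathbb E|\log\|Z\||<\infty$. Then $R(Q)$ is the excess of $\bar H(Q)$ over the layered entropy bound of [2], [3]. Scaling a quantizer by an independent random factor does not change $R$.

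**Proposition 3.** The negative part of the logarithm in (1) has mean at most one. In particular, $0\le R(Q)\le\infty$.

*Proof.* In a cell $C$ with reconstruction point $q$, the points $x$ with $\mu(\|x-q\|B_n)\le e^{-t}\mu(C)$ occupy a fraction at most $e^{-t}$. Integrate over $t\ge0$. ∎

**Example 4 (Poisson–Voronoi ensemble).** Take a Poisson process of intensity $1/\mu(B_n)$. Map each $x\in[0,L)^n$ to the nearest point of the process, and extend the map periodically. The cells are convex, $Z$ is rotationally invariant, and $\|Z\|^n$ has the law of $E$.

The circumradius of the typical Poisson–Voronoi cell has finite moments. Hence the mean number of cells meeting the cube is asymptotic to $L^n/\mu(B_n)$ as $L\to\infty$. Jensen's inequality gives $\limsup_{L\to\infty}\bar H\le-\log\mu(B_n)$. Since $\mathbb E\log E<0$, we have $R\le1$ for large $L$.

## III. Main Results

In this section, $n$ tends to infinity along any sequence, and $Q_n$ is an ensemble in $\mathbb R^n$ with convex cells such that
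$$R(Q_n)=o(n),\qquad\|Z\|\to1\text{ in probability}.\tag{2}$$
We may assume that each ensemble takes finitely many values. Indeed, replace it by the uniform mixture of sufficiently many independent samples. By the law of large numbers, this can be done while preserving (2) and any limit law of $\|Z\|^n$. All choices below are made separately for each value, and commute with its lattice translations.

We first discard atypical cells. By Proposition 3 and (2), there is a sequence $\delta\to0$ such that, w.h.p.,
$$\mu(C)\ge2e^{-\delta n}\mu(B_n),\qquad\|Z\|\le1+\delta.$$
Intersect the closed convex version of each cell $Q_n^{-1}(q)$ with $q+(1+\delta)B_n$. Keep the intersection if its volume is at least $e^{-\delta n}\mu(B_n)$. We call the kept sets *roots*, and their reconstruction points *centers*. A discarded cell of volume at least $2e^{-\delta n}\mu(B_n)$ has at least half its volume outside its ball. Therefore $X$ lies in a root w.h.p.

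Let $N_r(x)$ be the number of centers within distance $r$ of $x$. Since the roots have disjoint interiors,
$$\mathbb E N_r(X)\le e^{\delta n}r^n.\tag{3}$$
In particular, w.h.p. every center is at distance at least $1-o(1)$ from $X$.

The roots need not touch one another, so they need not have common faces. The next lemma supplies a substitute. Its proof is in Appendix A.

**Lemma 5.** Assume (2) and fix $k$. For large $n$, the roots extend to a lattice-invariant forest of depth $k$ with the following structure. Each node at depth $l$ is a compact convex set of dimension $n-l$ contained in its parent. It carries a center, and a point of its relative interior called its *apex*. Roots carry their own centers and count as siblings.

For a chain $F_0\supset\cdots\supset F_l$ starting at a root, with centers $q_m$ and apexes $p_m$, call
$$T=\operatorname{conv}\big(\{p_0,\ldots,p_{l-1}\}\cup F_l\big)$$
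the *piece* of $F_l$. For every $l\le k$:

1. The apex $p_l$ is within $1/n$ of the point of $F_l$ nearest to $q_0$. If $l\ge1$, then $p_{l-1}\notin\operatorname{aff}F_l$.
2. We have $F_l\subseteq q_l+(1+o(1))B_n$. At most $2^l$ siblings at depth $l$ carry the same center.
3. The pieces at depth $l$ have disjoint interiors, and $X$ lies in one of them w.h.p.

Each piece is an iterated cone over $F_l$. Given the piece at depth $l$ containing $X$, we can therefore write uniquely
$$X=Y+\sum_{m<l}\theta_m(p_m-Y).\tag{4}$$
Here $Y$ is uniform on $F_l$, and $\theta$ is independent of $Y$, with density proportional to $(1-\sum_m\theta_m)^{n-l}$ on the simplex. The law of $\theta$ does not depend on the piece, and $n\theta$ converges in law to $(E_1,\ldots,E_l)$. Pieces have diameter at most $3$, so $\|X-Y\|=o(1)$ w.h.p.

The apex $p_l$ is determined by $l+1$ centers, up to a bounded number of choices. This limits how well it can approximate $X$. The proof is in Appendix B.

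**Lemma 6.** In the setting of Lemma 5, fix $l\le k$. W.h.p., the chain whose piece contains $X$ satisfies
$$\|X-p_l\|^2\ge\frac1{l+1}-o(1).$$

We can now determine the possible limit laws.

**Theorem 7.** Let $Q_n$ be ensembles with convex cells satisfying (2). If $\|Z\|^n$ converges in law to $V$ on $[0,\infty]$, then $V$ has the law of $WE$ for some $W\in[0,\infty]$ independent of $E$.

*Proof.* Fix $k$ and condition on $X$ lying in a piece at depth $k$, which holds w.h.p. Then $Z=X-q_0$, and $\|Y-q_0\|\to1$ in probability. Put
$$a_l=\langle Y-q_0,\,Y-p_{l-1}\rangle,\qquad1\le l\le k.$$
These variables are bounded. Expanding the norm in (4) gives
$$n\log\|Z\|=n\log\|Y-q_0\|-\sum_{l=1}^ka_l\,n\theta_{l-1}+\varepsilon_n,\tag{5}$$
where $\varepsilon_n\to0$ in probability.

If $p^*$ is the point of $F_{l-1}$ nearest to $q_0$, then $\langle p^*-q_0,Y-p^*\rangle\ge0$, because $Y\in F_{l-1}$. By Lemma 5(1) and Lemma 6, w.h.p.
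$$a_l\ge\|Y-p_{l-1}\|^2-O(1/n)\ge1/l-o(1).$$
The vector $\theta$ is independent of $(\|Y-q_0\|,a_1,\ldots,a_k)$. Passing to a subsequence in (5), we obtain
$$V\overset d=V'\exp\Big(-\sum_{l=1}^ka_lE_l\Big),$$
where $V'\in[0,\infty]$, $a_l\ge1/l$, and $(V',a_1,\ldots,a_k)$ is independent of $(E_1,\ldots,E_k)$.

For $a\ge1/l$, we have the identity of Laplace transforms
$$\frac1{1+as}=\frac1{1+s/l}\left(\frac1{al}+\Big(1-\frac1{al}\Big)\frac1{1+as}\right).$$
Thus $aE_l$ has the law of $E_l/l$ plus an independent nonnegative variable. Applying this conditionally on $(V',a_1,\ldots,a_k)$ gives
$$V\overset d=W_k\cdot kD_k,\qquad D_k:=\exp\Big(-\sum_{l=1}^kE_l/l\Big),$$
with $W_k\in[0,\infty]$ independent of $D_k$.

The sum $\sum_lE_l/l$ has the law of the maximum of $k$ independent exponentials. Hence $\mathbb P(D_k>t)=(1-t)^k$ for $t\in[0,1]$, and $kD_k$ converges in law to $E$. Let $k\to\infty$ along a subsequence on which $W_k$ converges in law on $[0,\infty]$. ∎

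## IV. Quantizers with Error Uniform over $n$-Balls

Theorem 7 gives the converse for the ball. For achievability, we need to examine the norm of a vector using only half-spaces. The following lemma is proved in Appendix C.

**Lemma 8.** For every integer $s\ge1$ and every $\lambda>0$, there is a random sequence of half-spaces $H_1,H_2,\ldots$ with the following property. For each $z\ne0$, the first index $K$ with $z\in H_K$ satisfies
$$\mathbb P(K=\infty)=\exp(-\lambda\|z\|^{ns}),\qquad\mathbb E[K\mid K<\infty]\le1+(6\sqrt s)^n.$$

We call this sequence the *test* $\mathcal T(s,\lambda)$, and say that it *fires* at $z$ if $K<\infty$. Every level set of $K$, including $\{K=\infty\}$, is convex.

The next lemma removes common randomness. It also gives distinct convex sets distinct reconstruction points. Its proof is in Appendix D.

**Lemma 9.** Let $n\ge2$, and let $S$ be a cube of volume $\mu(B_n)$. Suppose that a random countable family of convex sets $T_i$ partitions $S$ up to a null set, and that random points $q_i$ satisfy
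$$\mathbb E\sum_i\mathbf 1_{T_i-q_i}=\mathbf 1_{B_n}\quad\text{almost everywhere}.$$
Suppose that the entropy of the partition under $\mathrm{Unif}(S)$ has mean $H_0<\infty$. Then there is a deterministic shift-periodic quantizer with convex cells, error distribution $\mathrm{Unif}(B_n)$, and redundancy at most $H_0+1$.

**Theorem 10.** There are absolute constants $c_1,c_2>0$ such that the following hold.

1. For all sufficiently large $n$, every ensemble with convex cells and error distribution $\mathrm{Unif}(B_n)$ satisfies
$$\bar H(Q)\ge-\log\mu(B_n)+c_1n.$$
2. For every $n\ge2$, there is a deterministic shift-periodic quantizer with convex cells and error distribution $\mathrm{Unif}(B_n)$ that satisfies
$$\bar H(Q)\le-\log\mu(B_n)+c_2n.$$

*Proof.* If the first claim fails, then (2) holds along a sequence of dimensions, with $\|Z\|^n$ uniform on $[0,1]$. This law is not of the form given in Theorem 7.

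For the second claim, let $S$ be the cube of volume $\mu(B_n)$ centered at the origin. Since $\mu(B_n)^{1/n}\le\sqrt{2\pi e/n}$, we have $S\subseteq3B_n$. We process $x\in S$ in independent rounds until it is accepted. Each round uses a Poisson process of intensity $1/\mu(B_n)$, a family of tests, and the integer
$$M=\sum_{j\ge0}2^j\xi_j,\qquad\xi_j\sim\mathrm{Poisson}(2^{-j}).$$
All these random objects are independent, and are shared by all $x$. Note that $\mathbb E\log(1+M)\le\sum_j2^{-j}\log(1+2^j)<\infty$. A round has three steps.

1. Find the nearest Poisson point $q$. Put $z=x-q$ and $v=\|z\|^n$.
2. Apply $\mathcal T(2^j,2^{-j})$ to $z$ for $j=1,2,\ldots$. Reject at the first test that fires.
3. If none fires, accept when $M=0$. When $M\ge1$, apply $\mathcal T(Mj,1/j)$ for $j=1,2,\ldots$. Accept at the first test that fires, and reject if none does.

On acceptance, the reconstruction point is $q$.

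*Error distribution.* For fixed $x$, the vector $z$ is rotationally invariant and $v$ has density $e^{-v}$. Step 2 is passed with probability $\exp(-\sum_{j\ge1}2^{-j}v^{2^j})$, which vanishes for $v>1$. For $v<1$ and $M\ge1$, Step 3 accepts with probability
$$1-\exp\Big(-\sum_{j\ge1}v^{Mj}/j\Big)=v^M.$$
The value $v^M$ is also correct for $M=0$. Since $\mathbb E[v^M]=\exp\big(\sum_{j\ge0}2^{-j}(v^{2^j}-1)\big)$, the accepted values of $v$ have subprobability density
$$e^{-v}\exp\Big(-\sum_{j\ge1}2^{-j}v^{2^j}\Big)\,\mathbb E[v^M]=e^{-2},\qquad0<v<1.$$
Thus the final error is uniform over $B_n$, and the mean number of rounds is $e^2$.

*Convexity.* In each round, record the rank of $q$ in order of distance from the origin, and how the round ended. If a test fired, also record its indices $j$ and $K$. Given the shared randomness, the inputs with a given complete record form an intersection of $S$ with Voronoi cells and half-spaces. These convex sets will be the $T_i$.

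*Entropy.* Since $\sum_mm^{-2}<e$, a positive integer $m$ can be assigned code length $1+2\log m$. It therefore suffices to bound the mean logarithms of the integers recorded in one round.

Given $z$, the rank of $q$ has mean at most $1+(3+\|z\|)^n$. Its mean logarithm is therefore $O(n)$.

Let $J$ be the first test that fires in Step 2. Splitting into the cases $v\le1$, $1<v\le1+2^{-j/2}$ and $v>1+2^{-j/2}$ gives
$$\mathbb P(j<J<\infty)\le2^{-j}+2^{-j/2}+\exp\big(-2^{\,2^{j/2}-j}\big).$$
Hence $\mathbb E[J;J<\infty]=O(1)$. By Lemma 8, a firing of test $j$ contributes $O(nj)$ on average, so Step 2 contributes $O(n)$.

Step 3 is reached only when $v\le1$. There, test $j$ fires with probability at most $v^j/j$ and then contributes $O(n\log(2Mj))$ on average. Integrating over $v$, Step 3 contributes at most
$$O(n)\sum_{j\ge1}\frac{\mathbb E\log(2j(1+M))}{j(j+1)}=O(n).$$
By Wald's identity, the complete record has entropy $O(n)$. Lemma 9 completes the proof. ∎

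The converse also rules out close approximations to the uniform distribution.

**Corollary 11.** For ensembles with convex cells satisfying (2),
$$\liminf_{n\to\infty}\delta_{\mathrm{TV}}\big(Z,\mathrm{Unif}(B_n)\big)\ge\frac23\Big(1-\frac1{\sqrt3}\Big)>0.281.$$

*Proof.* The event $1/3\le\|z\|^n\le1$ has probability $2/3$ under $\mathrm{Unif}(B_n)$. By Theorem 7, the upper limit of its probability under the law of $Z$ is at most $\max_{\lambda>0}(e^{-\lambda/3}-e^{-\lambda})=2/(3\sqrt3)$. ∎

This bound is nearly attained. Example 4, scaled by $\lambda^{-1/n}$ with $\lambda=1.7$, has distance $1-(1+\log\lambda)/\lambda+e^{-\lambda}<0.283$.

## V. Nonuniform Error Distribution

Let $\varphi$ be a nonincreasing probability density on $(0,\infty)$. Under the error density $\varphi(\|z\|^n)/\mu(B_n)$, the variable $\|Z\|^n$ has density $\varphi$. Let $R_n^*(\varphi)$ be the infimum of the redundancy over ensembles with convex cells and this error density.

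The function $\varphi$ is *completely monotone* if it is smooth and $(-1)^k\varphi^{(k)}\ge0$ for every $k$. By Bernstein's theorem, this holds exactly when $\varphi$ is the density of $WE$ for some $W\in(0,\infty)$ independent of $E$.

**Theorem 12.** Let $\varphi$ be a nonincreasing probability density on $(0,\infty)$.

1. If $\varphi$ is completely monotone, then $R_n^*(\varphi)\le1$ for every $n$.
2. Otherwise, there is $c_\varphi>0$ such that $c_\varphi n\le R_n^*(\varphi)\le c_2n$ for all sufficiently large $n$.

*Proof.* For the first claim, scale Example 4 by $W^{1/n}$.

Every nonincreasing density is that of $WU$, with $U$ uniform on $[0,1]$ and independent of $W$. Scaling the quantizer of Theorem 10 by $W^{1/n}$ gives the upper bound in the second claim.

If the lower bound fails, then (2) holds along a sequence of dimensions. Theorem 7 shows that $\varphi$ is the density of $WE$, where necessarily $0<W<\infty$. Hence $\varphi$ is completely monotone. ∎

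Without convexity, the same random scaling applied to [2, Corollary 7] gives redundancy at most one nat for every such $\varphi$. The linear loss is therefore due to convexity.

**Example 13.** The function $e^{-v^\beta}$ is completely monotone for $0<\beta\le1$, and is not convex for $\beta>1$. For the error density proportional to $\exp(-\|z\|^{\beta n})$, the optimal redundancy thus changes from bounded to linear at $\beta=1$.

**Example 14.** For $n\ge2$, an isotropic Gaussian error has $\varphi(v)\propto\exp(-cv^{2/n})$, which is completely monotone. It can therefore be realized with convex cells and redundancy at most one nat. A layered ensemble of ball quantizers, as in [1, Sec. V], realizes the same error. If its cells are convex, however, Theorem 10 forces redundancy at least $c_1n$ for large $n$.

## VI. Conclusion and Discussions

For shift-periodic quantizers in high dimension, convex cells and an error uniform over the ball can be combined only at a positive cost per dimension. Among fixed nonincreasing radial profiles, ensembles avoid this cost exactly for the completely monotone ones, which are the profiles of randomly scaled Poisson–Voronoi quantizers.

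We have determined the order of the cost but not its constant. The constants $c_1$ and $c_\varphi$ come from a limiting argument and are not explicit. The deterministic quantizer in Theorem 10 has a large period and infinitely many cells per period. We do not know whether its bound can be attained with $|\det G|=\mu(B_n)$, or whether redundancy $O(n)$ with convex cells is possible for every convex error set.

## Appendix A: Proof of Lemma 5

Apexes satisfying (1) can always be chosen, and the roots have the other required properties. Suppose that the forest has been built to depth $l$. Note that each piece lies in the piece of its parent. We will show that most of the relative boundary of a node is close to a hyperplane separating it from a nearby piece. We then tilt these hyperplanes to define the children.

*Regular points.* Consider a chain ending in $F=F_l$, with apex $p=p_l$, piece $T$ and dimension $d=n-l$. For $x\in T$, take $Y$ as in (4), and let $b(x)$ be the point where the ray from $p$ through $Y$ leaves $F$. This is defined almost everywhere. For uniform $x$,
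$$Y=p+U^{1/d}(b-p),$$
where $U$ is uniform on $[0,1]$. Hence $\|X-b(X)\|=o(1)$ w.h.p.

Call $x$ *regular* if it lies in the interior of a piece at depth $l$, $\|x-b(x)\|\le\gamma$, and every center is at distance at least $1-\gamma$ from $b(x)$. By (3) and the induction hypothesis, we can choose $\gamma\to0$, with $\gamma\ge1/n$, such that
$$\mathbb P(X\text{ is regular})\ge1-\gamma,\qquad F_m\subseteq q_m+(1+\gamma)B_n\quad(m\le l).$$
Put $\eta=\sqrt\gamma$.

*Rivals.* For each pair of siblings at depth at most $l$, fix a hyperplane separating their pieces. Consider a sibling $F'$ of some $F_m$, $m\le l$, whose center $q'$ satisfies $\|q'-q_0\|\le3$. The piece $T$ lies on one side of the corresponding hyperplane. If this hyperplane contains $p$, then it contains $\operatorname{aff}F$, because $p$ is in the relative interior of $F$. Otherwise, call $F'$ a *rival*, and write the side containing $T$ as $\{g\le1\}$, where $g$ is affine and $g(p)=0$.

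There are finitely many rivals. At most $\sum_{m\le l}2^m<2^{l+1}$ of them carry the same center.

Call a relative boundary point $b$ of $F$ *blocked* if some rival satisfies
$$\|b-q'\|\le1+5\gamma,\qquad g(b)\ge1-\eta/n.$$
Otherwise call $b$ *free*. We claim that
$$u:=\mathbb P(X\text{ is regular and }b(X)\text{ is free})\le2\eta.\tag{6}$$

To prove this, define a map $\Phi$ on regular points. If $b(x)$ is blocked, let $\Phi(x)=x$. If it is free, keep $\theta$ in (4) and replace $Y$ by $p+(1+\eta/n)(Y-p)$. The map preserves the ray from $p$ through $Y$, so it is injective on each piece. It moves points by at most $3\eta/n\le\gamma$. On the free part, it multiplies volume by $(1+\eta/n)^d\ge1+\eta/2$.

Suppose that $\Phi(x)=\Phi(x')$ for points in different pieces. Let $F_m,F_m'$ be the first nodes at which their chains differ, and let $q'$ be the center of $F_m'$. We have $\|b(x)-b(x')\|\le4\gamma$ and $b(x')\in F_m'$. Hence $\|b(x)-q'\|\le1+5\gamma$, and in particular $\|q'-q_0\|\le3$.

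It follows that $\Phi(x)$ stays on the side containing $T$ of the hyperplane chosen for $F_m,F_m'$. This is clear if $b(x)$ is blocked, or if the hyperplane contains $\operatorname{aff}F$. In the remaining case, $F_m'$ is a rival and $g(b(x))<1-\eta/n$. The new value of $Y$ then satisfies $g\le1$, as do the apexes, and $\Phi(x)$ is a convex combination of these points.

By symmetry, $\Phi(x')$ stays on the other side. Their common value thus lies on one of countably many hyperplanes. So the images of different pieces overlap only in a null set. Comparing volumes per period gives $1-\gamma+u\eta/2\le1$, which proves (6).

*Children.* For each rival, define
$$\tilde g(y)=g(y)+\frac{2\eta+\|y-q_0\|^2-\|y-q'\|^2}{n}.$$
This function is affine, since the quadratic terms cancel. Let $P$ be the polyhedron in $\operatorname{aff}F$ on which $\tilde g\le1$ for all rivals. For large $n$, every rival has $\tilde g(p)<1$, so $p$ is interior to $P$.

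The children of $F$ are the intersections of $F$ with facets of $P$ that have dimension $d-1$. Give each child the center of one rival defining its facet. On that child, $g\le1=\tilde g$, so
$$\|y-q'\|^2\le\|y-q_0\|^2+2\eta\le1+o(1).$$
Distinct facets use distinct rivals, which proves (2). No facet hyperplane contains $p$, and the cones from $p$ over distinct facets have disjoint interiors. This proves (1) and the disjointness in (3).

It remains to show that the new pieces contain $X$ w.h.p. Let $x$ be regular, with $b=b(x)$ blocked. The blocking rival satisfies
$$\tilde g(b)\ge1+\frac{\eta+(1-\gamma)^2-(1+5\gamma)^2}{n}>1.$$
The point $b^-=p+(1-4\eta/n)(b-p)$ is within $\gamma$ of $b$. Hence every rival satisfies
$$\tilde g(b^-)\le1+\frac{-2\eta+(1+\gamma)^2-(1-2\gamma)^2}{n}<1.$$
The ray therefore leaves $P$ between $b^-$ and $b$, at a point of $F$. Apart from a null set, $x$ belongs to the piece of a child whenever $Y\in[p,b^-]$. The last condition fails with probability $1-(1-4\eta/n)^d\le4\eta$. Together with (6), this shows that the new pieces contain $X$ with probability at least $1-\gamma-6\eta$. ∎

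## Appendix B: Proof of Lemma 6

Fix $0<a<1/(l+1)$, and choose $t>0$ so small that
$$(1+t)^{l+1}<1+t/a.\tag{7}$$
Let $\mathcal A$ be the event that $X$ lies in a piece at depth $l$ and $\|X-p_l\|^2\le a$. It suffices to show that $\mathbb P(\mathcal A)\to0$.

Let $w$ be independent and uniform on the sphere of radius $\sqrt t$, and put $X'=X+w$. By Lemma 5(2) and (4), w.h.p. $\|X-q_m\|\le1+o(1)$ for all $m\le l$. Also, $\mathbb E\langle w,y\rangle^2=t\|y\|^2/n$ for every fixed $y$. Hence, on $\mathcal A$ and outside an event of vanishing probability,
$$\|X'-q_m\|\le r:=\sqrt{1+t}+o(1)\quad(m\le l),$$
$$\|X'-p_l\|^2\le a+t+o(1),\qquad\langle w,X'-p_l\rangle\ge t-o(1).$$
The angle $\alpha$ between $w$ and $X'-p_l$ is then acute, with $\sin^2\alpha\le a/(a+t)+o(1)$.

Given the quantizer, $X'$ is uniform modulo the lattice and independent of $w$. By (3) and Markov's inequality, w.h.p. $N_r(X')\le e^{o(n)}(1+t)^{n/2}$. Condition on such an $X'$. By Lemma 5(2), at most $2^{l^2}N_r(X')^{l+1}$ chains have all their centers within distance $r$ of $X'$.

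A spherical cap of angular radius $\alpha\le\pi/2$ has normalized measure at most $\sin^{n-1}\alpha$. A union bound over the chains gives
$$\mathbb P(\mathcal A)\le o(1)+e^{o(n)}\left(\frac{(1+t)^{l+1}}{1+t/a}\right)^{n/2},$$
which tends to zero by (7). ∎

## Appendix C: Proof of Lemma 8

Let $u,u^{(1)},u^{(2)},\ldots$ be independent uniform unit vectors, and put $m=\mathbb E(u_1)_+^{ns}$. The sphere can be covered by $(3\sqrt s)^n$ caps of chordal radius $s^{-1/2}$. On the cap of this radius around the first basis vector,
$$u_1^{ns}\ge\big(1-1/(2s)\big)^{ns}\ge2^{-n}.$$
Thus $1/m\le(6\sqrt s)^n$.

Let $t_1<t_2<\cdots$ be an independent Poisson process of rate one, and define
$$H_i=\big\{z:\langle u^{(i)},z\rangle>(mt_i/\lambda)^{1/(ns)}\big\}.$$
Fix $z$, and put $t_*=\lambda\|z\|^{ns}/m$. The times $t_i$ with $z\in H_i$ form a Poisson process on $[0,t_*]$ with cumulative mean
$$A(t)=\mathbb E\min\{t,\,t_*(u_1)_+^{ns}\}.$$
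We have $A(t_*)=\lambda\|z\|^{ns}$, which gives the first claim.

For $t\le t_*$, we have $A(t)\ge mt$. Hence
$$\mathbb P(t_K>t\mid K<\infty)=\frac{e^{-A(t)}-e^{-A(t_*)}}{1-e^{-A(t_*)}}\le e^{-mt}.$$
The remaining times form an independent Poisson process of rate at most one. Therefore $\mathbb E[K\mid K<\infty]\le1+1/m$. ∎

## Appendix D: Proof of Lemma 9

Rescale and translate so that $S=[0,1)^n$ and the error ball $B$ has volume one. Constants in this proof may depend on $n$. Almost surely, $T_i-q_i\subseteq B$ for every $T_i$ of positive volume.

Fix a small $\tau>0$, and call $T_i$ *large* if $\mu(T_i)\ge\tau$. Let $\eta$ be the mean total volume of the other sets. Since $H_0<\infty$,
$$\eta\log(1/\tau)\to0\quad\text{as }\tau\to0.\tag{8}$$

*Large cells.* Use the lattice $N\mathbb Z\times\mathbb Z^{n-1}$, whose basic cell $S_N$ is a row of $N$ unit cubes. Place independent copies of the partition, with their points $q_i$, in $\lfloor(1-\tau)N\rfloor$ of these cubes. Fix a grid of cubes of diameter $\tau^2$. By the law of large numbers, for large $N$ there is a realization in which:

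- the sum $\sum_i\mathbf 1_{T_i-q_i}$ has average at most $N$ on every grid cube;
- the sets that are not large have total volume at most $N(\eta+\tau)$;
- $-\sum_i\mu(T_i)\log\mu(T_i)\le N(H_0+\tau)$.

There are at most $N/\tau$ large sets. Replace each by the convex set
$$T_i'=\{x:x+2\tau^2B_n\subseteq T_i\}.$$
This removes volume $O(\tau^2)$, hence a fraction $O(\tau)$ of $T_i$. Choose points $q_i'$ within $\tau^2$ of $q_i$ that are distinct modulo $\mathbb Z^n$ and have irrational first coordinates.

If $z\in T_i'-q_i'$, then the whole grid cube containing $z$ lies in $T_i-q_i$. Therefore the integer-valued functions
$$f=\mathbf 1_{S_N}-\sum_i\mathbf 1_{T_i'},\qquad h=N\mathbf 1_B-\sum_i\mathbf 1_{T_i'-q_i'}$$
are nonnegative. They have the same integral $N\rho$, where $\rho=O(\eta+\tau)$. They describe the unassigned inputs and the missing errors, respectively.

*Small cells.* Let $f_k,h_k$ be the minima of $f,h$ on the dyadic cubes of side $2^{-k}$, and put $f_{-1}=h_{-1}=0$. Each of $f,h$ is a signed sum of $O(N/\tau)$ indicators of convex sets of bounded diameter. Hence
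$$\int(f-f_k)+\int(h-h_k)=O(N2^{-k}/\tau).\tag{9}$$
We keep a stock of input cubes and a stock of error cubes, the latter with multiplicities. At level $k=0,1,\ldots$, add the cubes given by $f_k-f_{k-1}$ and $h_k-h_{k-1}$. Also subdivide each unmatched cube from the previous level into its $2^n$ children. If the stocks now contain $a_k$ and $b_k$ cubes, match $\min\{\lfloor a_k/4\rfloor,b_k\}$ pairs. Each matched input cube becomes a cell. Its reconstruction point is the translation taking the matched error cube onto it.

These translations can be chosen distinct modulo the lattice. Indeed, $a_{k+1}\ge2^n(3a_k/4)\ge3a_k$, so at most $a_k/8$ pairs were matched before level $k$. For a given error cube, each translation already used excludes at most one input cube. Counting also the input cubes already matched at this level, at most $a_k/8+a_k/2$ are excluded, so a choice remains. The translations are rational, and so differ from every $q_i'$ modulo the lattice.

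Let $N\rho_k$ be the input volume still unassigned after level $k$, with $\rho_{-1}=\rho$. The same volume of errors is missing. By (9),
$$\rho_k\le\tfrac34\rho_{k-1}+O(2^{-k}/\tau),$$
and hence $\rho_k\le\min\{\rho,\,O((3/4)^k/\tau)\}$. Thus the cells partition $S_N$ up to a null set, and their error sets cover almost every point of $B$ exactly $N$ times. Extend the quantizer periodically, and round down coordinatewise on the remaining null set. It has convex cells and error distribution $\mathrm{Unif}(B)$.

*Entropy.* The large cells contribute at most $H_0+O(\tau)$ to the normalized entropy. The small cells contribute
$$n\log2\sum_{k\ge0}k(\rho_{k-1}-\rho_k)=n\log2\sum_{k\ge0}\rho_k=O\big((\eta+\tau)\log(1/\tau)\big).$$
By (8), the total is at most $H_0+1$ for small $\tau$. Since $\mu(B)=1$, this total is the redundancy, which is unchanged by scaling back. ∎
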